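# On the maximum principle and the solvability of B-spline collocation methods for Riesz fractional equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a Riesz fractional equation of order $\alpha\in(1,2)$ on an interval, collocated at the Greville abscissae with B-splines of degree $p\ge2$. We ask for which degrees the coefficient matrix satisfies the maximum principle, and whether it is always invertible. We prove that the maximum principle holds on every knot sequence if and only if $p=2$, in which case the method is stable and convergent without any restriction on the mesh ratios. On uniform knots, the Toeplitz part of the matrix satisfies the maximum principle for all $\alpha$ when $p\le5$, exactly for $\alpha$ at or above a threshold when $6\le p\le10$, and never when $p\ge11$. Finally, for every $\alpha\in(1,2)$ and every $p\ge85$, we show that the matrix is singular for some nonuniform knot sequences with simple interior knots. This cannot happen for $\alpha=2$. As a side result, the Riesz derivative of a B-spline with simple knots is shown to have exactly two zeros.

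## 1. Introduction

Solutions of fractional diffusion equations are typically singular at the boundary, so their approximation calls for nonuniform meshes. On such meshes the coefficient matrices are dense and have no Toeplitz structure, and even their invertibility may be hard to establish. The usual way to obtain it is a discrete maximum principle.

Schemes with this property were designed in [4, 7, 8], and diagonal dominance of the linear finite element matrix was studied in [13]. For a piecewise linear collocation method, Kong and Fu [10] prove unique solvability on general grids when $\alpha<1$. For $\alpha\ge1$ they prove it for a modified scheme on uniform grids.

Here we are concerned with the problem
$$
\frac{\mathrm d^\alpha u(x)}{\mathrm d|x|^\alpha}=s(x),\quad x\in(0,1),\qquad u(x)=0,\quad x\notin(0,1),
\tag{1.1}
$$
where $\alpha\in(1,2)$, discretized by B-spline collocation at the Greville abscissae. Mazza, Donatelli, Manni and Speleers [15] split the matrices on uniform knots into a Toeplitz part and a low-rank correction, and they computed the spectral symbol in every degree. They also proposed nonuniform knots for non-smooth solutions. Quadratic spline collocation matrices were studied earlier in [14], and a convergence analysis for a Riesz–Caputo problem is given in [16].

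For $\alpha=2$, the Schoenberg–Whitney theorem makes Greville collocation uniquely solvable for all degrees and all knots; see [1] for the method. That theorem rests on total positivity, which the fractional matrices do not have. We therefore ask whether a maximum principle can take its place, and whether solvability survives at all. We have found neither question in the literature. For every $\alpha\in(1,2)$ we obtain the following answers.

**(a)** On uniform knots, the Toeplitz part satisfies the maximum principle if and only if $p\le5$, or $6\le p\le10$ and $\alpha\ge\alpha_p$. Here $\alpha_p\in(1,2)$ is the root of an explicit equation (Theorem 4.3).

**(b)** The full matrix satisfies the maximum principle on every knot sequence if and only if $p=2$. In that case its inverse is bounded independently of the knots (Theorems 5.1 and 5.3).

**(c)** For every $p\ge85$, the full matrix is singular for some knot sequences with simple interior knots (Theorem 7.2).

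The knots in (c) form a geometric cluster. Geometric knots are a classical device for obtaining Toeplitz matrices in spline theory. The closest precedent to (c) is Jia's theorem [9] that interpolation at the Greville abscissae is not bounded uniformly in the knots for orders at least 20. Those interpolation matrices are nevertheless all invertible. In our setting the non-local tail of the operator makes the determinant change sign.

Section 2 fixes the notation and the tools. Section 3 counts the zeros of the Riesz derivative of a B-spline. Sections 4 and 5 deal with the maximum principle on uniform and on arbitrary knots. In Section 6 we study a Toeplitz determinant attached to geometric knots, and in Section 7 we use it to produce singular matrices. Section 8 lists what remains open.

## 2. Preliminaries

Unless otherwise stated, $\alpha\in(1,2)$ and $p\ge2$. We put $\gamma:=\alpha-1$ and $\delta(x):=\min(x,1-x)$. Functions on $[0,1]$ are extended by zero.

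### 2.1. Fractional derivatives

The Riesz operator in (1.1), denoted by $\mathcal L$, is the sum of the left and right Riemann–Liouville derivatives divided by $2\cos(\pi\alpha/2)$. Its Fourier multiplier is $|\theta|^\alpha$. If $v$ is bounded and $v'$ is Lipschitz near $x$, then (see, e.g., [12])
$$
\mathcal Lv(x)=c_\alpha\int_0^\infty\frac{2v(x)-v(x+t)-v(x-t)}{t^{1+\alpha}}\,\mathrm dt,
\qquad c_\alpha:=\frac{\Gamma(1+\alpha)\sin(\pi\alpha/2)}{\pi}.
\tag{2.1}
$$

Now let $v$ be a continuous piecewise polynomial with compact support, and let $[v^{(r)}]_\xi$ be the jump of $v^{(r)}$ at a breakpoint $\xi$. Expanding $v$ in left and in right truncated powers gives
$$
\mathcal Lv(x)=\frac1{2\cos(\pi\alpha/2)}\sum_\xi\sum_{r\ge1}[v^{(r)}]_\xi\,
\frac{\operatorname{sign}(x-\xi)^{r+1}|x-\xi|^{r-\alpha}}{\Gamma(r+1-\alpha)}.
\tag{2.2}
$$
Equivalently, with $v''$ understood as a measure on $\mathbb R$,
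$$
\mathcal Lv=\frac{c_\alpha}{\alpha\gamma}\,|\cdot|^{-\gamma}*(-v'').
\tag{2.3}
$$

### 2.2. Matrix tools

**Definition 2.1.** A real square matrix $A$ satisfies the *maximum principle* if $(A\mathbf u)_i\ge0$ whenever $u_i=\max_ju_j\ge0$.

Testing with the negatives of the unit vectors and with the vector of ones shows that this means non-positive off-diagonal entries and non-negative row sums $r_i$. If, in addition, all $r_i$ are positive, then $A$ is a nonsingular M-matrix. Looking at an extremal component of $\mathbf u$, we get
$$
A^{-1}\ge0\ \text{ entrywise},\qquad \|\mathbf u\|_\infty\le\max_i\frac{|(A\mathbf u)_i|}{r_i}.
\tag{2.4}
$$

We also need the finite section theorem for Toeplitz systems, combined with the Wiener–Hopf solution formula [2, 5]. The following version is the usual one after rescaling the circle.

**Theorem 2.2.** *Let $b(z)=\sum_{k\in\mathbb Z}b_kz^k$ be analytic near the circle $|z|=\rho$, with no zeros and winding number zero on it. Write $b=Gb_+b_-$, where*

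- *$G$ is the exponential of the mean of $\log b$ on the circle;*
- *$b_+$ is analytic and zero-free for $|z|\le\rho$, with $b_+(0)=1$;*
- *$b_-$ is analytic and zero-free for $|z|\ge\rho$, with $b_-(\infty)=1$.*

*Then $B_\nu:=[b_{j-i}]_{i,j=0}^{\nu-1}$ is invertible for large $\nu$. If $y(z)=\sum_{i\ge0}y_iz^{-i}$ converges absolutely on the circle, the first component of $B_\nu^{-1}[y_0,\dots,y_{\nu-1}]^T$ tends to the constant Laurent coefficient of $y/(Gb_+)$.*

### 2.3. B-splines and collocation matrices

By a *knot sequence* we mean
$$
\xi_1=\dots=\xi_{p+1}=0<\xi_{p+2}<\dots<\xi_{p+n}<1=\xi_{p+n+1}=\dots=\xi_{2p+n+1}.
$$
Let $N_1,\dots,N_{n+p}$ be its B-splines of degree $p$; see [3] for their standard properties. As in [15], the trial space $\mathbb S$ is spanned by $N_2,\dots,N_{n+p-1}$, and the coefficient matrix is
$$
A^{p,\alpha}_\xi:=\big[\mathcal LN_j(\eta_i)\big]_{i,j=2}^{n+p-1},
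\qquad \eta_i:=\frac{\xi_{i+1}+\dots+\xi_{i+p}}p .
$$

Let $\phi_p$ be the cardinal B-spline with knots $0,\dots,p+1$, and let $S(\theta):=\sin(\theta/2)/(\theta/2)$. Set
$$
f_k:=\mathcal L\phi_p\Big(\frac{p+1}2+k\Big)=\frac1\pi\int_0^\infty\theta^\alpha S(\theta)^{p+1}\cos(k\theta)\,\mathrm d\theta .
\tag{2.5}
$$
These are the Fourier coefficients of the symbol in [15]. They are absolutely summable by (2.1), and $\sum_kf_k=0$ because the symbol vanishes at the origin.

The *Toeplitz part* is the matrix $T^{p,\alpha}_n:=[f_{i-j}]$ of size $n+p-2$. On uniform knots, the entries of $A_\xi^{p,\alpha}$ with $p+1\le i,j\le n$ equal $n^\alpha f_{i-j}$.

Finally, let $M$ be the B-spline of degree $p-2$ with knots $t_0,\dots,t_{p-1}$, normalized to have integral one. Divided differences satisfy
$$
[t_0,\dots,t_{p-1}]g=\frac1{(p-1)!}\int g^{(p-1)}(y)M(y)\,\mathrm dy.
\tag{2.6}
$$
In particular, the first moment of $M$ is the average of its knots. Moreover, $0\le M\le(p-1)/(t_{p-1}-t_0)$.

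## 3. Zeros of the Riesz derivative of a B-spline

The theorem of this section reduces the sign pattern of $T_n^{p,\alpha}$ to the sign of one entry. Related counts for convolutions with Pólya frequency functions appear in [11]; B-splines do not belong to that class.

**Lemma 3.1.** *Let $t_0<\dots<t_{p+1}$ and $Q(y):=\prod_j(y-t_j)$. For $x\in(t_l,t_{l+1})$ we have*
$$
\sum_{j=0}^{p+1}\frac{\operatorname{sign}(x-t_j)\,|x-t_j|^{-\alpha}}{Q'(t_j)}\ne0 .
$$

*Proof.* As divided differences in $y$, the terms with $j\le l$ and those with $j>l$ add up to
$$
(-1)^{p+1-l}\,[t_0,\dots,t_l]\frac{(x-y)^{-\alpha}}{\prod_{k>l}(t_k-y)}
\qquad\text{and}\qquad
-[t_{l+1},\dots,t_{p+1}]\frac{(y-x)^{-\alpha}}{\prod_{k\le l}(y-t_k)},
$$
respectively. All derivatives of the first fraction are positive for $y<x$. The $r$-th derivative of the second fraction has sign $(-1)^r$ for $y>x$. Hence both expressions have sign $(-1)^{p+1-l}$. ∎

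**Theorem 3.2.** *Let $N$ be a B-spline of degree $p\ge2$ with simple knots. Then $\mathcal LN$ has exactly two real zeros. It is positive between them and negative elsewhere.*

*Proof.* The jumps of $N^{(p)}$ at its knots $t_j$ are a common nonzero multiple of $1/Q'(t_j)$. By (2.2), the function $g:=(\mathcal LN)^{(p-1)}$ is a nonzero multiple of
$$
\sum_j\frac{|x-t_j|^{1-\alpha}}{Q'(t_j)} .
$$
By Lemma 3.1, $g$ is strictly monotone on each of the $p+1$ knot intervals.

Outside the support of $N$, (2.1) gives
$$
\mathcal LN(x)=-c_\alpha\int N(y)|x-y|^{-1-\alpha}\,\mathrm dy .
$$
There $\mathcal LN$ is negative, and its derivatives have no zeros and decay at infinity. Therefore $g$ has at most $p+1$ zeros.

The function $g$ is locally integrable, and it tends to the same infinite value on both sides of each knot. So it is continuous as a map into $[-\infty,\infty]$, and Rolle's theorem applies also to $(\mathcal LN)^{(p-2)}$. Because of the decay at $\pm\infty$, each of the $p-1$ differentiations increases the number of zeros by at least one. Thus $\mathcal LN$ has at most two zeros.

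By (2.1), $\mathcal LN$ is positive at a maximum point of $N$, and the claim follows. ∎

**Corollary 3.3.** *Let $n\ge2$. The matrix $T_n^{p,\alpha}$ satisfies the maximum principle if and only if $f_1\le0$. In that case it is a nonsingular M-matrix.*

*Proof.* Necessity is clear. If $f_1\le0$, then Theorem 3.2 and the symmetry of $\phi_p$ give $f_k<0$ for $|k|\ge2$. Since $\sum_kf_k=0$, all row sums are positive. ∎

## 4. The maximum principle on uniform knots

Let $F_p(\alpha)$ denote the integral in (2.5) for $k=1$. It is analytic for $-1<\alpha<p$. Put $y_j:=\frac{p+3}2-j$. By (2.2) and analytic continuation,
$$
2\cos\Big(\frac{\pi\alpha}2\Big)\Gamma(p+1-\alpha)\,F_p(\alpha)
=\sum_{j=0}^{p+1}(-1)^j\binom{p+1}j\operatorname{sign}(y_j)^{p+1}|y_j|^{p-\alpha}.
\tag{4.1}
$$

**Lemma 4.1.** *The function $F_p$ has at most one zero in $[0,p)$, counted with multiplicity.*

*Proof.* The nonzero numbers $|y_j|$ take $\lfloor p/2\rfloor+2$ distinct values, and the largest occurs only once. So the right-hand side of (4.1) is a nontrivial sum of at most that many real exponentials in $\alpha$. It has at most $\lfloor p/2\rfloor+1$ real zeros, counted with multiplicity [17, Part V]. The cosine accounts for $\lfloor p/2\rfloor$ of them, at the odd integers in $[0,p)$. ∎

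**Lemma 4.2.** *We have $F_p(1)<0$ for $2\le p\le5$ and $F_p(1)>0$ for $p\ge6$. Moreover, $F_p(2)<0$ for $6\le p\le10$ and $F_p(2)>0$ for $p\ge11$.*

*Proof.* Letting $\alpha\to1$ in (4.1), we obtain
$$
\pi(p-1)!\,F_p(1)=\sum_j(-1)^j\binom{p+1}jy_j^{p-1}\log|y_j| .
$$
The first values are as follows.

| $p$ | $\pi(p-1)!\,F_p(1)$ | rounded |
|---|---|---|
| 2 | $(5\log5-9\log3)/2$ | $-0.92$ |
| 3 | $9\log3-16\log2$ | $-1.20$ |
| 4 | $(343\log7-625\log5+297\log3)/8$ | $-1.52$ |
| 5 | $768\log2-486\log3$ | $-1.59$ |
| 6 | $(107892\log3+68750\log5-117649\log7)/32$ | $7.69$ |

For $\alpha=2$ we have $F_p(2)=-\phi_p''(\frac{p+3}2)$, which gives the following values.

| $p$ | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| $F_p(2)$ | $-\frac{79}{384}$ | $-\frac18$ | $-\frac{199}{2880}$ | $-\frac{11}{360}$ | $-\frac{515}{147456}$ | $\frac1{64}$ |

It remains to show that positivity persists as $p$ grows. Fix $\alpha\in\{1,2\}$ and $p\ge6$, and let
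$$
J_p:=\int_0^{3\pi/2}\theta^\alpha S(\theta)^{p+1}\cos\theta\,\mathrm d\theta .
$$
Since $|S(\theta)|\le2/\theta$,
$$
|\pi F_p(\alpha)-J_p|\le\varepsilon_p:=\frac{(3\pi/2)^{\alpha+1}}{p-\alpha}\Big(\frac4{3\pi}\Big)^{p+1}.
$$
On $(0,3\pi/2)$ the function $S$ is positive, and $S(\theta)-S(\pi/2)$ has the sign of $\cos\theta$. Hence $J_p/S(\pi/2)^{p+1}$ increases with $p$, whereas $\varepsilon_p/S(\pi/2)^{p+1}$ decreases.

Consequently, if $\pi F_p(\alpha)>2\varepsilon_p$ in one degree, then $F_{p'}(\alpha)>0$ for all $p'\ge p$. For $(\alpha,p)=(1,6)$ we have $\pi F_p(\alpha)>0.06$ and $\varepsilon_p<0.012$. For $(\alpha,p)=(2,11)$ we have $\pi F_p(\alpha)>0.04$ and $\varepsilon_p<0.001$. ∎

**Theorem 4.3.** *For $6\le p\le10$, the right-hand side of (4.1) has exactly one zero $\alpha_p$ in $(1,2)$. Let $\alpha\in(1,2)$ and $n\ge2$. Then $T_n^{p,\alpha}$ satisfies the maximum principle if and only if*
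$$
2\le p\le5,\qquad\text{or}\qquad 6\le p\le10\ \text{ and }\ \alpha\ge\alpha_p .
$$

*Proof.* We have $F_p(0)=\phi_p(\frac{p+3}2)>0$. We combine this with Lemmas 4.1 and 4.2.

- For $p\le5$, the only zero of $F_p$ lies in $(0,1)$, so $F_p<0$ on $(1,2)$.
- For $6\le p\le10$, the only zero lies in $(1,2)$, and $F_p$ passes there from positive to negative values.
- For $p\ge11$, $F_p$ is positive at $1$ and at $2$. It cannot vanish in between, since it would then have two zeros counted with multiplicity.

Corollary 3.3 completes the proof. ∎

**Remark 4.4.** In the cases excluded by Theorem 4.3, the full matrix $A_\xi^{p,\alpha}$ on uniform knots also violates the maximum principle when $n\ge p+2$, because it has $n^\alpha f_1>0$ as an off-diagonal entry.

## 5. The maximum principle on arbitrary knots

We now turn to the full matrix, starting with the positive result.

**Theorem 5.1.** *Let $p=2$ and $\alpha\in(1,2)$. For every knot sequence, $A_\xi^{2,\alpha}$ has negative off-diagonal entries and positive row sums. The collocation solution $u_n\in\mathbb S$ therefore exists and is unique. It is non-negative if $s$ is, and*
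$$
\|u_n\|_\infty\le\frac\alpha{c_\alpha}\max_i\ \delta(\eta_i)^\alpha|s(\eta_i)| .
\tag{5.1}
$$

*Proof.* The point $\eta_i$ is the midpoint of $I_i:=[\xi_{i+1},\xi_{i+2}]$. We show that $\mathcal LN_j(\eta_i)<0$ for all $j\ne i$, including $j=1$ and $j=n+2$.

If $|j-i|\ge2$, then $N_j$ vanishes on $I_i$, and the claim follows from (2.1).

If $j=i\pm1$, then on $I_i$ the B-spline $N_j$ is a positive multiple of the squared distance to one endpoint. Discarding the part of $N_j$ outside $I_i$ can only increase $\mathcal LN_j(\eta_i)$. After an affine change of variable, it therefore suffices to consider $v(x):=x^2$ on $[0,1]$, extended by zero. At $x=1/2$, the numerator in (2.1) equals $-2t^2$ for $t<1/2$ and $1/2$ for $t>1/2$. Hence
$$
\mathcal Lv(1/2)=c_\alpha2^{\alpha-1}\Big(\frac1\alpha-\frac1{2-\alpha}\Big)<0,
$$
where the sign is due to $\alpha>1$.

The sum of all the B-splines is the characteristic function of $(0,1)$. So the $i$-th row sum equals
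$$
\frac{c_\alpha}\alpha\big(\eta_i^{-\alpha}+(1-\eta_i)^{-\alpha}\big)-\mathcal LN_1(\eta_i)-\mathcal LN_{n+2}(\eta_i)
\ \ge\ \frac{c_\alpha}\alpha\,\delta(\eta_i)^{-\alpha}.
$$
The remaining statements follow from (2.4) and the non-negative partition of unity. ∎

The weight in (5.1) is strong enough to absorb the boundary singularity of the solution. The hypothesis on $u$ in the next result holds for every $s\in C^\infty[0,1]$, because then $u/(x(1-x))^{\alpha/2}\in C^\infty[0,1]$; see [6].

**Corollary 5.2.** *Let $p=2$, and suppose that the solution of (1.1) lies in $C^3(0,1)$ with $|u^{(k)}|\le C_0\delta^{\alpha/2-k}$ for $k=0,\dots,3$. For every knot sequence with largest step $h\le1/8$,*
$$
\|u-u_n\|_\infty\le C\,h^{\alpha/2},
$$
*where $C$ depends only on $\alpha$ and $C_0$.*

*Proof.* By (5.1), it suffices to find $v\in\mathbb S$ such that $e:=u-v$ satisfies
$$
|e|+\delta^\alpha|\mathcal Le|\le Ch^{\alpha/2}\quad\text{on }(0,1).
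$$
The range $t>\delta(x)/2$ in (2.1) contributes at most $C\|e\|_\infty$ to $\delta^\alpha|\mathcal Le|$. For the other range we estimate second differences.

Let $w:=\chi u$, where the smooth cutoff $\chi$ is $0$ for $\delta\le h$, is $1$ for $\delta\ge2h$, and satisfies $|\chi^{(k)}|\le Ch^{-k}$. Then
$$
|u-w|+\delta^2|(u-w)''|\le Ch^{\alpha/2},
$$
so $u-w$ obeys the required bound. Also $|w'''|\le Cm$, with $m:=(\delta+h)^{\alpha/2-3}$.

Let $g$ be the error of the piecewise linear interpolant of $w'$ at the knots. Then $|g|\le Ch^2m$ and $|g'|\le Chm$. The function
$$
v(x):=w(x)-\int_0^xg+x\int_0^1g
$$
belongs to $\mathbb S$, and $\|w-v\|_\infty\le2\int_0^1|g|\le Ch^{\alpha/2}$.

For $t\le\delta(x)/2$, the second difference of $w-v$ at $x$ is at most $Cm(x)\min(ht^2,h^2t)$ in modulus. Its contribution to $\delta^\alpha|\mathcal L(w-v)|$ is at most $C\delta^\alpha m\,h^{3-\alpha}\le Ch^{\alpha/2}$. ∎

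No other degree shares the sign pattern of Theorem 5.1.

**Theorem 5.3.** *For every $p\ge3$, $\alpha\in(1,2)$ and $n\ge1$, there is a knot sequence for which $A_\xi^{p,\alpha}$ has a positive off-diagonal entry.*

*Proof.* First let $n=1$. Then $\eta_2=1/p$, and $N_3$ is a positive multiple of $v(x):=x^2(1-x)^{p-2}$. We claim that
$$
v(\eta_2+t)+v(\eta_2-t)\le2v(\eta_2),\qquad t>0.
\tag{5.2}
$$
The inequality is strict for large $t$, so (2.1) then gives $\mathcal LN_3(\eta_2)>0$.

For $t\ge1/p$, (5.2) follows from
$$
\frac{\max v}{v(\eta_2)}=\frac{v(2/p)}{v(1/p)}=4\Big(\frac{p-2}{p-1}\Big)^{p-2}\le2 .
$$
For $t=\tau/p$ with $0<\tau\le1$, consider
$$
g(\tau):=\frac{v(\eta_2+t)}{v(\eta_2)}=(1+\tau)^2\Big(1-\frac\tau{p-1}\Big)^{p-2}.
$$
For even $k$, the coefficient of $\tau^k$ in $g$ is $e_k-2e_{k-1}+e_{k-2}$, where $e_k:=\binom{p-2}k(p-1)^{-k}$. It is non-negative for $k\ge4$, since $e_{k-1}\le e_{k-2}/(k-1)$. Thus $(g(\tau)+g(-\tau)-2)/\tau^2$ is non-decreasing on $(0,1]$. Its value at $\tau=1$ is $g(1)-2\le0$, which proves (5.2).

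For $n>1$, let all interior knots tend to $1$. Then $\eta_2\to1/p$, and $N_3$ tends to the polynomial above, boundedly on $(0,1)$ and in $C^2$ near $1/p$. By (2.1), the entry $\mathcal LN_3(\eta_2)$ is eventually positive. ∎

## 6. A Toeplitz determinant attached to geometric knots

Let $q=\mathrm e^\ell>1$ and $\Theta:=\pi/\ell$. Let $M$ be the normalized B-spline with knots $1,q,\dots,q^{p-1}$, and let $\mu$ be the average of these knots. We define
$$
v_k:=\int|1-q^ky/\mu|^{-\gamma}M(y)\,\mathrm dy,\qquad V_\nu(q):=[v_{j-i}]_{i,j=0}^{\nu-1}.
$$
This matrix will describe a small geometric cluster of knots. Our goal is to show that its determinant can take both signs.

The sequence $v_k$ is bounded. As $k\to+\infty$,
$$
v_k=v_\infty q^{-\gamma k}+O(q^{-(1+\gamma)k}),\qquad v_\infty:=\int(y/\mu)^{-\gamma}M(y)\,\mathrm dy>0 .
$$
Hence $v(z):=\sum_kv_kz^k$ converges for $1<|z|<q^\gamma$. The function
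$$
b(z):=(1-q^{-\gamma}z)\,v(z)=\sum_kb_kz^k,\qquad b_k=v_k-q^{-\gamma}v_{k-1},
$$
is analytic in the larger annulus $1<|z|<q^{1+\gamma}$. By telescoping,
$$
b(q^\gamma)=v_\infty>0.
\tag{6.1}
$$
We study $b$ on the circle $|z|=q^\sigma$, where $\sigma:=1+\gamma/2$. From now on $p\ge4$ and $d:=p-3$.

**Lemma 6.1.** *For real $\tau$ we have*
$$
b(q^{\sigma+\mathrm i\tau})=-P(\tau)\,\Sigma(\tau),\qquad
\Sigma(\tau):=\mathrm e^{-\mathrm id\ell\tau}\sum_{l\in\mathbb Z}w(\tau+2l\Theta).
$$
*Here $P$ is $2\Theta$-periodic and zero-free, has winding number zero, and satisfies $P(0)>0$. Moreover,*
$$
w(\tau)=\omega(\tau)\,\mu^{\mathrm i\tau}\prod_{k=3}^{p-1}\frac1{k-\sigma-\mathrm i\tau},
$$
*where $\omega$ is positive, even, and decreasing in $|\tau|$.*

*Proof.* For $0<\operatorname{Re}\zeta<\gamma$, let
$$
K(\zeta):=\int_0^\infty|1-t|^{-\gamma}t^{\zeta-1}\,\mathrm dt=\mathrm B(\zeta,1-\gamma)+\mathrm B(\gamma-\zeta,1-\gamma),
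$$
with $\mathrm B$ the beta function. The function $K$ continues meromorphically, it is bounded in vertical strips away from its poles, and
$$
K(\zeta)=\frac{\zeta-1}{\zeta-\gamma}\,K(\zeta-1).
\tag{6.2}
$$

The divided difference $[1,q,\dots,q^{p-1}]y^a$ is a polynomial of degree $p-1$ in $q^a$. It vanishes for $a=0,\dots,p-2$ and equals one for $a=p-1$. Taking $a=p-1-\zeta$ in (2.6), we find
$$
\int y^{-\zeta}M(y)\,\mathrm dy=\prod_{k=1}^{p-1}\frac k{k-\zeta}\,\frac{q^{k-\zeta}-1}{q^k-1}.
$$
Put $\zeta_l:=\zeta+2\mathrm il\Theta$, so that $q^{\zeta_l}=q^\zeta$. Poisson summation gives
$$
b(q^\zeta)=\frac{1-q^{\zeta-\gamma}}\ell\prod_{k=1}^{p-1}\frac{k(q^{k-\zeta}-1)}{q^k-1}\ 
\sum_{l\in\mathbb Z}\frac{K(\zeta_l)\,\mu^{\zeta_l}}{\prod_{k=1}^{p-1}(k-\zeta_l)} .
\tag{6.3}
$$
The series converges locally uniformly away from the poles of its terms. So (6.3) extends to $0<\operatorname{Re}\zeta<1+\gamma$.

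Now take $\zeta=\sigma+\mathrm i\tau$. The numbers $\zeta-\gamma$ and $2-\zeta$ are complex conjugates, so (6.2) yields
$$
\frac{K(\zeta)}{(1-\zeta)(2-\zeta)}=-\frac{K(\gamma/2+\mathrm i\tau)}{(2-\sigma)^2+\tau^2}=:-\omega(\tau).
$$
The binomial series shows that
$$
K(\gamma/2+\mathrm i\tau)=\int_{\mathbb R}\frac{\mathrm e^{\mathrm i\tau x}\,\mathrm dx}{|2\sinh(x/2)|^{\gamma}}
=\sum_{j\ge0}\frac{\Gamma(j+\gamma)}{j!\,\Gamma(\gamma)}\,\frac{2j+\gamma}{(j+\gamma/2)^2+\tau^2}.
$$
This proves the stated properties of $\omega$.

The periodic factors in (6.3) satisfy
$$
(1-q^{\zeta-\gamma})(q^{1-\zeta}-1)(q^{2-\zeta}-1)=|q^{2-\zeta}-1|^2(1-q^{1-\zeta}),
$$
$$
q^{k-\zeta}-1=q^{k-\sigma}\mathrm e^{-\mathrm i\ell\tau}(1-q^{\zeta-k}).
$$
Thus the formula holds with $P$ equal to a positive constant times
$$
|q^{2-\zeta}-1|^2(1-q^{1-\zeta})\prod_{k=3}^{p-1}(1-q^{\zeta-k}).
$$
Since $1<\sigma<3/2$, each of these factors has positive real part, which gives the properties of $P$. ∎

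**Lemma 6.2.** *If $p\ge85$, there is $q\in(1,\mathrm e^{\pi/p}]$ such that $b$ has no zeros on $|z|=q^\sigma$, has winding number zero there, and satisfies $b(q^\sigma)<0$.*

*Proof.* A continuous argument of $w$ is
$$
\varphi(\tau):=\tau\log\mu+\sum_{k=3}^{p-1}\arctan\frac\tau{k-\sigma}.
$$

We first choose $q$. Since $\mu=q^{(p-1)/2}\sinh(p\ell/2)/(p\sinh(\ell/2))$, we have
$$
\varphi(\Theta)-d\pi=\pi+\Theta\log\frac{\sinh(p\ell/2)}{p\sinh(\ell/2)}-\sum_{k=3}^{p-1}\arctan\frac{k-\sigma}\Theta .
\tag{6.4}
$$
This tends to $\pi$ as $\Theta\to\infty$. For $\Theta=p$, the middle term is at most
$$
p\log\frac{\sinh(\pi/2)}{\pi/2}<0.382\,p .
$$
By $\sigma<3/2$ and the concavity of the arctangent, the sum is at least
$$
\int_1^{p-2}\arctan\frac xp\,\mathrm dx\ \ge\ p\Big(\frac\pi4-\frac{\log2}2\Big)-\frac\pi2-\frac1{2p}\ >\ 0.438\,p-\frac\pi2-\frac1{2p}.
$$
So for $\Theta=p$ the quantity (6.4) is less than $3\pi/2+1/(2p)-0.056\,p$, which is negative for $p\ge85$. By continuity, we can fix $\Theta\ge p$ such that
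$$
\varphi(\Theta)=d\pi .
\tag{6.5}
$$

We next show that the term $l=0$ controls the argument of $\Sigma$ on $[0,\Theta]$. Since $0<k-\sigma\le\Theta$ and $\omega$ is decreasing,
$$
\frac{|w(\tau')|}{|w(\tau)|}\le\Big(\frac{\Theta^2+\tau^2}{\Theta^2+\tau'^2}\Big)^{d/2},\qquad|\tau'|\ge|\tau|.
\tag{6.6}
$$
For $\tau\in[0,\Theta]$, write
$$
\sum_lw(\tau+2l\Theta)=w(\tau)(1+R_1+R_2),\qquad R_1:=\frac{w(\tau-2\Theta)}{w(\tau)} .
$$
By (6.6),
$$
|R_2|\le\sum_{j\ge2}\Big(\frac2{1+j^2}\Big)^{d/2}<\frac1{10}.
$$
For $R_1$ we distinguish two cases.

- If $\tau\le(1-1/d)\Theta$, then (6.6) gives $|R_1|\le(1-1/d)^{d/2}\le\mathrm e^{-1/2}$.
- If $\tau>(1-1/d)\Theta$, we look at the argument $-\varphi(\tau)-\varphi(2\Theta-\tau)$ of $R_1$. Its linear part does not depend on $\tau$. Each of its $2d$ arctangents differs from its value at $\Theta$ by at most $1/(2(d-1))$, because the derivative of $\arctan(\tau/c)$ is at most $1/(2\tau)$. By (6.5), the argument is within $d/(d-1)<\pi/2$ of $-2d\pi$. Hence $\operatorname{Re}R_1\ge0$.

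In both cases $\operatorname{Re}(1+R_1+R_2)>0$. So $\Sigma$ has no zeros on $[0,\Theta]$, and it has a continuous argument within less than $\pi/2$ of $\varphi(\tau)-d\ell\tau$. The latter vanishes at $\tau=0$ and at $\tau=\Theta$.

Finally, $\Sigma$ is $2\Theta$-periodic and $\Sigma(-\tau)=\overline{\Sigma(\tau)}$, so it is real at these two points. Its continuous argument therefore vanishes at both. By symmetry, $\Sigma$ is zero-free with winding number zero, and $\Sigma(0)>0$. Lemma 6.1 gives the result. ∎

**Proposition 6.3.** *Let $p\ge85$. For infinitely many $\nu$, the function $q\mapsto\det V_\nu(q)$ takes both signs on $(1,\infty)$.*

*Proof.* Take $q$ from Lemma 6.2 and apply Theorem 2.2 with $\rho=q^\sigma$. The coefficients of $b$ are real, so the branch of $\log(-b)$ that is real at $\rho$ has real mean. Hence $G<0$. With $y=1$, Cramer's rule gives
$$
\frac{\det B_{\nu-1}}{\det B_\nu}\to\frac1G .
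\tag{6.7}
$$

Put $z_0:=q^\gamma<\rho$. Subtract from each column of $V_\nu$, except the first, $z_0^{-1}$ times the original preceding column. The result is $B_\nu$ with its first column replaced by $[v_{-i}]_{i=0}^{\nu-1}$. By Cramer's rule and Theorem 2.2, $\det V_\nu/\det B_\nu$ tends to the constant coefficient of $y/(Gb_+)$, where $y(z):=\sum_{i\ge0}v_{-i}z^{-i}$.

This coefficient can be computed in the annulus $1<|z|<z_0$. There we may replace $y$ by $v$, since $(v-y)/b_+$ contains only positive powers of $z$. The function $b_-=b/(Gb_+)$ continues analytically to $|z|>1$, and
$$
\frac{v}{Gb_+}=\frac{b_-}{1-z/z_0}.
$$
Expanding the geometric series, we see that the constant coefficient is $b_-(z_0)$. It is nonzero by (6.1). Together with (6.7), this yields
$$
\frac{\det V_\nu}{\det V_{\nu-1}}\to G<0 .
$$
Thus $\det V_\nu(q)<0$ for infinitely many $\nu$.

Now fix $\nu$ and let $q\to\infty$. The densities $\mu M(\mu\,\cdot)$ are uniformly bounded and supported in $[0,p]$. It follows that $v_k\to0$ for $k>0$ and $v_k\to1$ for $k<0$, while $v_0$ stays bounded and $v_0\ge p^{-\gamma}$. Hence $\det V_\nu(q)=v_0^\nu+o(1)$ is positive for large $q$. ∎

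## 7. Singular collocation matrices

We will shrink a geometric cluster of knots to a point $a\in(0,1)$. Outside the cluster, the collocation problem then tends to the following one.

Let $\mathbb S_a$ be the space of $C^1$ functions on $[0,1]$ that vanish at both endpoints and are polynomials of degree at most $p$ on $[0,a]$ and on $[a,1]$. Its dimension is $2p-2$. The collocation points are
$$
\frac{ka}p\quad\text{and}\quad1-\frac{k(1-a)}p,\qquad k=1,\dots,p-1.
\tag{7.1}
$$

**Lemma 7.1.** *For every $p\ge2$ and $\alpha\in(1,2)$, there is $a\in(0,1)$ such that collocation of $\mathcal L$ in $\mathbb S_a$ at the points (7.1) is uniquely solvable.*

*Proof.* We use the basis $x^r-x$ and $(x-a)_+^r-(1-a)^rx$, with $r=2,\dots,p$. Suppose that the determinant vanishes for all $a\in(0,1)$.

By (2.2), each row is a sum of three contributions, from the breakpoints $0$, $a$ and $1$. Each contribution continues analytically in $a$. Apart from $a=0$ and $a=1$, the branch points are:

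- $a=p/k$, which occurs only in the contribution of the breakpoint $1$ to the row of $ka/p$;
- $a=1-p/k$, which occurs only in the contribution of the breakpoint $0$ to the row of $1-k(1-a)/p$.

A loop around one of these points multiplies that contribution by $\mathrm e^{-2\pi\mathrm i\alpha}\ne1$ and changes nothing else. We subtract the original determinant from the continued one and repeat this for every row. We conclude that the determinant still vanishes identically when each row retains only the contribution listed above.

So for every $a\in(0,1)$ the reduced system has a nonzero solution $v\in\mathbb S_a$. Write
$$
v(x)=\sum_{r=1}^p\frac{\lambda_{0,r}}{r!}x^r\ \text{ on }[0,a],\qquad
v(x)=\sum_{r=1}^p\frac{\lambda_{1,r}}{r!}(1-x)^r\ \text{ on }[a,1],
$$
and set
$$
P_j(t):=\sum_{r=1}^p\frac{\lambda_{j,r}\,t^{r-1}}{\Gamma(r+1-\alpha)},\qquad j=0,1.
$$
The reduced system reads
$$
P_0\big(1-k(1-a)/p\big)=0,\qquad P_1(1-ka/p)=0,\qquad k=1,\dots,p-1 .
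$$
It determines each piece of $v$ up to a scalar factor. Let $g_0$ and $g_1$ be the pieces normalized by $P_0(0)=P_1(0)=1$. Since $v$ is nonzero and $C^1$,
$$
g_0(a)g_1'(a)-g_0'(a)g_1(a)=0 .
\tag{7.2}
$$

As $a\to0$, the coefficients of $g_0$ and $g_1$ converge, with $g_0(a)\to0$ and $g_0'(a)\to\Gamma(2-\alpha)$. Moreover $P_1(t)\to(1-t)^{p-1}$, so the Chu–Vandermonde identity gives
$$
g_1(a)\to\sum_{j=0}^{p-1}(-1)^j\binom{p-1}j\frac{\Gamma(j+2-\alpha)}{(j+1)!}
=\Gamma(2-\alpha)\,\frac{\alpha(\alpha+1)\cdots(\alpha+p-2)}{p!}\ne0 .
$$
This contradicts (7.2). ∎

We can now prove statement (c) of the introduction.

**Theorem 7.2.** *Let $\alpha\in(1,2)$ and $p\ge85$. For infinitely many $n$, there is a knot sequence with simple interior knots*
$$
a+\varepsilon q^k,\qquad k=0,\dots,n-2,
\tag{7.3}
$$
*where $a\in(0,1)$, $\varepsilon>0$ and $q>1$, for which $A_\xi^{p,\alpha}$ is singular.*

*Proof.* We begin with a change of basis. For $j=2,\dots,n+p-1$, let $M_j$ be the normalized B-spline with knots $\xi_{j+1},\dots,\xi_{j+p}$. Its first moment is $\eta_j$. These functions form a basis of the splines of degree $p-2$ on $[0,1]$. Hence the solutions of
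$$
-\psi_j''=M_j\ \text{ on }(0,1),\qquad\psi_j(0)=\psi_j(1)=0,
$$
form a basis of $\mathbb S$. They satisfy $\psi_j'(0)=1-\eta_j$ and $\psi_j'(1)=-\eta_j$. By (2.3), $A_\xi^{p,\alpha}$ is singular if and only if the matrix $W$ with entries
$$
W_{ij}:=\int|\eta_i-y|^{-\gamma}M_j(y)\,\mathrm dy-(1-\eta_j)\eta_i^{-\gamma}-\eta_j(1-\eta_i)^{-\gamma}
$$
is singular.

Take $a$ from Lemma 7.1, take $\nu$ from Proposition 6.3, and put $n:=\nu+p$. Consider the knots (7.3) for fixed $q$, and let $\varepsilon\to0$.

We call an index $j$ *inner* if all knots of $M_j$ are interior knots, and *outer* otherwise. There are $\nu$ inner indices, which we renumber from $0$ to $\nu-1$, and $2p-2$ outer ones. The outer Greville abscissae tend to the points (7.1). The outer $M_j$ are uniformly bounded, and they converge almost everywhere to a basis of the piecewise polynomials of degree $p-2$ with a single break at $a$. The four blocks of $W$ therefore behave as follows.

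- If $i$ and $j$ are inner, then $W_{ij}=(\varepsilon q^i\mu)^{-\gamma}v_{j-i}+O(1)$.
- If exactly one of $i,j$ is inner, then $W_{ij}=O(1)$.
- The outer block tends to a matrix $W_a$ that does not depend on $q$. Up to a positive factor, it is the matrix of the problem in Lemma 7.1 in a suitable basis, so $\det W_a\ne0$.

Multiplying each inner row by $(\varepsilon q^i\mu)^\gamma$, we obtain
$$
\det W\cdot\prod_{i=0}^{\nu-1}(\varepsilon q^i\mu)^\gamma\ \longrightarrow\ \det V_\nu(q)\,\det W_a .
$$

By Proposition 6.3, there are $q_1,q_2>1$ for which the limits have opposite signs. Fix $\varepsilon$ so small that $\det W$ has opposite signs at $q_1$ and $q_2$, and that the knots (7.3) lie in $(0,1)$ for all $q$ in between. Since $\det W$ is continuous in $q$, it vanishes at some intermediate value. ∎

**Remark 7.3.** For $\alpha=2$, the collocation matrix in the basis $\psi_j$ is $[M_j(\eta_i)]$. Since $M_i(\eta_i)>0$, the Schoenberg–Whitney theorem [3] shows that it is invertible for all degrees and all knot sequences. The point at which our argument uses non-locality is (6.1), which says that the tail coefficient $v_\infty$ is nonzero.

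## 8. Conclusion and future perspective

For $\alpha\in(1,2)$, quadratic B-splines are the only ones whose Greville collocation matrices satisfy the maximum principle on all knot sequences. This makes the quadratic method stable on any mesh, for instance one produced adaptively. On uniform knots the Toeplitz part keeps the principle up to degree 5 for all $\alpha$, and up to degree 10 for $\alpha$ close enough to 2. From degree 85 onwards, the collocation problem can fail to be uniquely solvable on clustered knots, however close $\alpha$ is to 2.

Three questions remain open.

1. We have not decided whether singular matrices exist for $3\le p\le84$. The bound 85 comes from the estimate of (6.4) and is unlikely to be optimal.
2. In the positive cases of Theorem 4.3 with $p\ge3$, we have not determined the signs in the boundary rows and columns of the full matrix on uniform knots.
3. Definition 2.1 concerns the B-spline coefficients. Its failure does not by itself rule out that non-negative sources give non-negative splines, and it would be interesting to know in which degrees this weaker property holds.

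## References

[1] F. Auricchio, L. Beirão da Veiga, T. J. R. Hughes, A. Reali, G. Sangalli, *Isogeometric collocation methods*, Math. Models Methods Appl. Sci. 20 (2010), 2075–2107.

[2] G. Baxter, *A norm inequality for a "finite-section" Wiener–Hopf equation*, Illinois J. Math. 7 (1963), 97–103.

[3] C. de Boor, *A Practical Guide to Splines*, revised ed., Springer, 2001.

[4] M. Chen, J. Han, J. Shi, F. Yu, *A second-order method on graded meshes for fractional Laplacian via Riesz fractional derivative with a singular source term*, arXiv:2502.11117.

[5] I. Gohberg, I. A. Feldman, *Convolution Equations and Projection Methods for Their Solution*, American Mathematical Society, 1974.

[6] G. Grubb, *Fractional Laplacians on domains, a development of Hörmander's theory of μ-transmission pseudodifferential operators*, Adv. Math. 268 (2015), 478–528.

[7] R. Han, S. Wu, *A monotone discretization for integral fractional Laplacian on bounded Lipschitz domains: pointwise error estimates under Hölder regularity*, arXiv:2109.09308.

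[8] Y. Huang, A. Oberman, *Numerical methods for the fractional Laplacian: a finite difference-quadrature approach*, SIAM J. Numer. Anal. 52 (2014), 3056–3084.

[9] R.-Q. Jia, *Spline interpolation at knot averages*, Constr. Approx. 4 (1988), 1–7.

[10] M. Kong, H. Fu, *Numerical analysis and efficient implementation of fast collocation methods for fractional Laplacian model on nonuniform grids*, arXiv:2511.09367.

[11] M. Kwaśnicki, *A new class of bell-shaped functions*, Trans. Amer. Math. Soc. 373 (2020), 2255–2280.

[12] M. Kwaśnicki, *Ten equivalent definitions of the fractional Laplace operator*, Fract. Calc. Appl. Anal. 20 (2017), 7–51.

[13] H. Liu, C. Sheng, L.-L. Wang, H. Yuan, *On diagonal dominance of FEM stiffness matrix of fractional Laplacian and maximum principle preserving schemes for the fractional Allen–Cahn equation*, J. Sci. Comput. 86 (2021).

[14] J. Liu, H. Fu, H. Wang, X. Chai, *A preconditioned fast quadratic spline collocation method for two-sided space-fractional partial differential equations*, J. Comput. Appl. Math. 360 (2019), 138–156.

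[15] M. Mazza, M. Donatelli, C. Manni, H. Speleers, *On the matrices in B-spline collocation methods for Riesz fractional equations and their spectral properties*, Numer. Linear Algebra Appl. 30 (2023), e2462; arXiv:2106.14834.

[16] E. Pellegrino, F. Pitolli, C. Sorgentone, *Analytical and numerical study of nonlinear Riesz-Caputo boundary value problems*, arXiv:2605.16102.

[17] G. Pólya, G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.
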